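# On the worst-case cost of tracing a trade-off curve by fixed-point continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-point continuation is the proximal-gradient algorithm for $f+\lambda g$ with a penalty parameter $\lambda$ that changes from step to step. It has been proposed as a way to obtain a whole trade-off curve for the price of one minimizer. We determine its worst-case error in the cost function, uniformly in $\lambda$, for convex problems of unrestricted dimension. The method starts at a minimizer and uses a step size at most $1/L$, and the radius of the regularization path and the variation of $g$ along it are bounded. With $N$ parameter values assigned in advance, the best error is of order $N^{-1/3}$. This is worse than the $O(N^{-1/2})$ obtained by restarting from scratch on a uniform grid. A computable stopping test gives order $N^{-2/3}$, which no schedule improves. The lower bounds are proved for $\lambda\in[1,2]$. They hold for arbitrary schedules on polyhedral problems, and for non-increasing schedules on the Lasso.

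## 1 Introduction

We study how many proximal-gradient steps are needed to solve the following family of convex problems.

**Problem 1.** For every $\lambda\in\Lambda=[\lambda_{\min},\lambda_{\max}]$, with $0<\lambda_{\min}<\lambda_{\max}$, solve
$$
V(\lambda)=\min_{u\in\mathbb R^d}F_\lambda(u),\qquad F_\lambda=f+\lambda g,
$$
where, for given $\alpha,R,\Delta>0$,

- $f$ is convex with an $L$-Lipschitz gradient, and $\alpha L\le 1$;
- $g$ is proper, convex and lower semicontinuous;
- a minimizer $u_0=\hat u(\lambda_{\max})$ of $F_{\lambda_{\max}}$ is given;
- each $F_\lambda$ has a minimizer $\hat u(\lambda)$ with $\|\hat u(\lambda)-u_0\|\le R$;
- $|\Lambda|\,\big(g(\hat u(\lambda_{\min}))-g(u_0)\big)\le\Delta$, where $|\Lambda|=\lambda_{\max}-\lambda_{\min}$.

The dimension $d$ is arbitrary. Given a *schedule* $\lambda_1,\dots,\lambda_N>0$, the fixed-point continuation method computes
$$
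u_n=\operatorname{prox}_{\alpha\lambda_ng}\big(u_{n-1}-\alpha\nabla f(u_{n-1})\big),\qquad n=1,\dots,N. \tag{1}
$$
We measure its error by
$$
E_N=\sup_{\lambda\in\Lambda}\ \min_{0\le n\le N}G_\lambda(u_n),\qquad G_\lambda(u)=F_\lambda(u)-V(\lambda).
$$
Thus each value of $\lambda$ may use whichever iterate suits it best.

The method goes back to Hale, Yin and Zhang [4], and its use for trade-off curves is discussed by Loris [7]. Fest et al. [2] prove convergence to a minimizer of $F_\lambda$, with an $O(1/n)$ rate for the averaged iterates, when $\sum_n|\lambda_n-\lambda|<\infty$. They also suggest, on heuristic and numerical grounds, that a slowly decreasing schedule yields the trade-off curve at the cost of a single minimizer. In their experiments the choice of schedule has little effect.

We determine how far these observations extend to worst-case guarantees. For $\Lambda=[1,2]$, $\Delta\le R^2/\alpha$ and $\varepsilon/\Delta$ small, accuracy $\varepsilon$ costs the following numbers of steps.

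| Task and method | Steps | Proof |
|---|---|---|
| One minimizer | $O\big(\frac{R^2}{\alpha\varepsilon}\big)$ | [1] |
| Curve, method (1), schedule adapted to the problem | $\Theta\big(\frac{R^2}{\alpha\varepsilon}(\frac{\Delta}{\varepsilon})^{1/2}\big)$ | Theorems 2 and 4 |
| Curve, restarts from $u_0$ on a uniform grid | $O\big(\frac{R^2}{\alpha\varepsilon}\,\frac{\Delta}{\varepsilon}\big)$ | Remark 2 |
| Curve, method (1), best schedule assigned in advance | $\Theta\big(\frac{R^2}{\alpha\varepsilon}(\frac{\Delta}{\varepsilon})^{2}\big)$ | Theorems 1 and 3 |

The last line is the main result. In the worst case, continuation with any preassigned schedule is polynomially slower than the repeated solves it is meant to replace. The reason is that the iterates can drift to a distance of order $N^{1/6}$ from the entire regularization path. For non-increasing schedules, all of this occurs already for $\ell_1$-penalized least squares.

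The closest earlier result is that of Kamijima, Marumo and Takeda [5] on time-varying problems. On a compact domain of diameter $D$, with a change $\delta$ in the cost per step, they show that the proximal-gradient method has a tight asymptotic error of order $D\sqrt{L\delta}$. They also give an example of divergence in which the minimizers escape to infinity. Taking $\delta$ of order $1/N$ would suggest the rate $N^{-1/2}$ for (1). In Problem 1, however, only the minimizers are known to be bounded, and the exponent is $1/3$.

Other work counts subproblems. A total of $O(\varepsilon^{-1/2})$ solutions describes an $\varepsilon$-approximate path [3, 8, 9], and this is tight [3]. Multiplying by the cost of a cold start gives the order $\varepsilon^{-3/2}$. Theorem 2 attains this order within (1), without restarts or a specially chosen grid. The homotopy analyses [10, 12] concern one target parameter, while [6] treats whole paths by second-order methods under strong convexity. An analogous, roughly quadratic, gap between adaptive and non-adaptive schedules is known for simulated annealing [11].

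Section 2 relates $E_N$ to the trade-off curve. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 concludes.

## 2 Trade-off curve

The trade-off curve is the graph of $\varphi(\tau)=\inf\{f(u):g(u)\le\tau\}$. We need three elementary facts.

**Property 1.** *In Problem 1 the following hold.*

1. *For $\lambda\in\Lambda$, the line $\tau\mapsto V(\lambda)-\lambda\tau$ supports the trade-off curve at $\tau=g(\hat u(\lambda))$. The point $(g(u),f(u))$ lies at height $G_\lambda(u)$ above this line.*
2. *The function $V$ is concave on $\Lambda$, and its difference quotients lie in $[g(u_0),\,g(u_0)+\Delta/|\Lambda|]$.*
3. *Let $\lambda\in\Lambda$. Suppose that $u=u_0$, or that $\lambda<\lambda_{\max}$ and $F_\lambda(u)\le F_\lambda(u_0)$. Then $g(u)\ge g(u_0)$, and for $\lambda'\in[\lambda_{\min},\lambda]$,*
$$
F_{\lambda'}(u)\le F_{\lambda'}(u_0),\qquad G_{\lambda'}(u)\le G_\lambda(u)+\Delta\,\frac{\lambda-\lambda'}{|\Lambda|}.
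$$

*Proof.* 1) If $g(u)\le\tau$, then $f(u)\ge V(\lambda)-\lambda\tau$. Equality holds for $u=\hat u(\lambda)$ and $\tau=g(u)$.

2) The function $V$ is an infimum of affine functions. For $\lambda'<\lambda$, optimality gives
$$
g(\hat u(\lambda))\le\frac{V(\lambda)-V(\lambda')}{\lambda-\lambda'}\le g(\hat u(\lambda')).
$$
In particular $g(\hat u(\cdot))$ is non-increasing, and the bounds follow.

3) The inequalities $F_\lambda(u)\le F_\lambda(u_0)$ and $F_{\lambda_{\max}}(u)\ge F_{\lambda_{\max}}(u_0)$ give $g(u)\ge g(u_0)$. The rest follows from $F_{\lambda'}=F_\lambda-(\lambda-\lambda')g$ and part 2. ∎

**Remark 1.** If $E_N\le\varepsilon$, the computable function $\sup_{\lambda\in\Lambda}(\min_nF_\lambda(u_n)-\lambda\tau)$ lies between $\varphi(\tau)$ and $\varphi(\tau)+\varepsilon$ at every $\tau=g(\hat u(\lambda))$. If $E_N>\varepsilon$, some point of the trade-off curve is at distance greater than $\varepsilon/(1+\lambda_{\max}^2)^{1/2}$ from the convex hull of all points $(g(u_n),f(u_n))$. A lower bound on $E_N$ therefore applies to the plotted curve itself.

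## 3 Convergence analysis

The analysis rests on two lemmas. The first is the standard proximal-gradient inequality.

**Lemma 1.** *If $\alpha L\le1$, the iterates (1) satisfy, for every $v$,*
$$
2\alpha\big(F_{\lambda_n}(u_n)-F_{\lambda_n}(v)\big)\le\|u_{n-1}-v\|^2-\|u_n-v\|^2. \tag{2}
$$

*Proof.* See [1, Lemma 2.3]. ∎

Write $d_n=\|u_n-u_{n-1}\|$. Taking $v=\hat u(\lambda_n)$ and expanding the squares about $u_0$ gives
$$
0\le G_{\lambda_n}(u_n)\le\kappa_n:=\frac{\|u_{n-1}-u_0\|^2-\|u_n-u_0\|^2}{2\alpha}+\frac{Rd_n}{\alpha}. \tag{3}
$$

**Lemma 2.** *Let $\mu_j=\lambda_{\max}-j|\Lambda|/J$ for $0\le j\le J$. Suppose that (1) uses $\mu_1,\dots,\mu_m$ in this order, each for one or more steps. Let $v_j$ be the last iterate computed with $\mu_j$, let $v_0=u_0$, and put*
$$
\delta_j=G_{\mu_j}(v_j),\qquad Q_j=\frac1{2\alpha}\sum_{n:\,\lambda_n=\mu_j}d_n^2.
$$
*Then, for $1\le j\le m$ and $\lambda\in[\mu_j,\mu_{j-1}]$,*
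$$
\delta_j+Q_j\le G_{\mu_j}(v_{j-1}),\qquad G_\lambda(v_{j-1})\le\delta_{j-1}+\frac\Delta J. \tag{4}
$$
*Moreover, for every integer $k\ge1$,*
$$
\sum_{j=1}^mQ_j\le\frac{k\Delta}{J}+\frac1k\sum_{j=1}^{m-1}\delta_j. \tag{5}
$$

*Proof.* Summing (2) with $v=u_{n-1}$ gives the first inequality in (4). By induction and Property 1(3), we then have $F_{\mu_j}(v_j)\le F_{\mu_j}(u_0)$ and $g(v_j)\ge g(u_0)$. The same property gives the second inequality in (4).

Let $h=|\Lambda|/J$. Put $\tau_j=(V(\mu_{j-1})-V(\mu_j))/h$ for $j\ge1$, and $\tau_j=g(u_0)$ for $j\le0$. This sequence is non-decreasing and increases by at most $\Delta/|\Lambda|$ in total. We claim that
$$
g(v_i)\ge\tau_{i-k+1}-\frac{\delta_i}{kh}.
$$
For $i<k$ this follows from $g(v_i)\ge g(u_0)$. For $i\ge k$ it follows from
$$
kh\,\tau_{i-k+1}\le V(\mu_{i-k})-V(\mu_i)\le F_{\mu_{i-k}}(v_i)-V(\mu_i)=\delta_i+kh\,g(v_i).
$$
Since $G_{\mu_j}(v_{j-1})=\delta_{j-1}+h(\tau_j-g(v_{j-1}))$, we obtain
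$$
\delta_j+Q_j\le\delta_{j-1}+h(\tau_j-\tau_{j-k})+\frac{\delta_{j-1}}k.
$$
Sum over $j$, using $\delta_0=0$, $\delta_m\ge0$ and $\sum_j(\tau_j-\tau_{j-k})\le k\Delta/|\Lambda|$. ∎

**Theorem 1.** *In Problem 1, the uniform schedule $\lambda_n=\lambda_{\max}-n|\Lambda|/N$ satisfies*
$$
E_N\le4\Big(\frac{\Delta^2R^2}{\alpha N}\Big)^{1/3}+\frac{5\Delta}N.
$$
*The same bound holds for every $G_{\lambda_n}(u_n)$.*

*Proof.* Apply Lemma 2 with $J=N$. Put
$$
\omega=\Big(\frac{R^2}{\alpha N\Delta}\Big)^{1/3},\qquad\bar\omega=\omega+\frac1N.
$$
By (4) it suffices to prove $\delta_n\le4\Delta\bar\omega$ for all $n$. Since (4) also gives $\delta_n\le\Delta$, we may assume $\omega\le1$.

We first bound the iterates. Sum (3), use $Rd_n/\alpha\le kQ_n+R^2/(2\alpha k)$, and apply (5):
$$
\sum_{n=1}^m\delta_n+\frac{\|u_m-u_0\|^2}{2\alpha}\le\frac{k^2\Delta}N+\sum_{n=1}^{m-1}\delta_n+\frac{NR^2}{2\alpha k}.
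$$
The sum on the left absorbs the sum on the right. With $k=\lceil\omega N\rceil$ we find
$$
\|u_m-u_0\|^2\le3\alpha N\Delta\bar\omega^2\qquad(0\le m\le N). \tag{6}
$$
Also $R^2\le\alpha N\Delta\bar\omega^2$. Hence all distances $\|u_m-\hat u(\lambda)\|$ are at most $D$, where $D^2=8\alpha N\Delta\bar\omega^2$.

Now (2) gives $\delta_n\le Dd_n/\alpha$, so $\delta_n^2\le2D^2Q_n/\alpha$. At an index $n\ge1$ where $\delta_n$ is largest, (4) gives $Q_n\le\Delta/N$. Therefore $\delta_n^2\le16\Delta^2\bar\omega^2$. ∎

The quantity $\kappa_n$ in (3) can be computed from the iterates and $R$. Using it to decide when to lower the parameter doubles the exponent.

**Theorem 2.** *In Problem 1, let $0<\varepsilon\le\Delta$ and $J=\lceil2\Delta/\varepsilon\rceil$. For $j=1,\dots,J$, perform steps (1) with parameter $\mu_j$ until one of them has $\kappa_n\le\varepsilon/2$. This procedure stops with $E_N\le\varepsilon$ after*
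$$
N\le\max\Big\{\frac{6\Delta}\varepsilon,\ \frac{84R^2}{\alpha\varepsilon}\Big(\frac\Delta\varepsilon\Big)^{1/2}\Big\}
$$
*steps.*

*Proof.* Consider the first $n$ steps. Every completed stage has $\delta_j\le\varepsilon/2$ by (3). Inequality (5) with $k=\lceil\sqrt J\rceil$ therefore gives $\sum_{i\le n}d_i^2\le3\alpha\varepsilon\sqrt J$.

All $\kappa_i$ are non-negative, and all but at most $J$ of them exceed $\varepsilon/2$. Telescoping and the Cauchy–Schwarz inequality yield
$$
(n-J)\frac\varepsilon2\le\sum_{i\le n}\kappa_i\le\frac R\alpha\sum_{i\le n}d_i\le R\Big(\frac{3n\varepsilon\sqrt J}{\alpha}\Big)^{1/2}.
$$
Thus $n\le2J$ or $n\le48R^2\sqrt J/(\alpha\varepsilon)$. Since $J\le3\Delta/\varepsilon$, the procedure stops within the stated bound. Finally, (4) gives $E_N\le\varepsilon/2+\Delta/J\le\varepsilon$. ∎

**Remark 2.** On the same grid, restart from $u_0$ at each $\mu_j$ and take $\lceil R^2/(\alpha\varepsilon)\rceil$ steps. By (2), the resulting point has $G_{\mu_j}\le\varepsilon/2$ and satisfies the hypothesis of Property 1(3). These points and $u_0$ therefore give accuracy $\varepsilon$ on all of $\Lambda$. This procedure is assigned in advance, and for $\varepsilon\le\min\{\Delta,R^2/\alpha\}$ it takes $O(R^2\Delta/(\alpha\varepsilon^2))$ steps.

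## 4 Worst-case examples

Throughout this section $\Lambda=[1,2]$, $\Delta\le R^2/\alpha$, and $N\ge1$ is fixed. We treat two settings together.

- **(P)** The function $f$ is linear, and $g$ is a linear function plus the indicator of a polytope. Every positive schedule is *admissible*.
- **(L)** We have $f(u)=\frac12\|Au-b\|^2$, with $A$ invertible and $\|A\|^2=1/\alpha$, and $g$ is a positive multiple of $\|u\|_1$. The *admissible* schedules are the non-increasing ones with values in $[1,2]$.

The examples use coordinates that must be switched on near one value of $\lambda$ and are irrelevant at most others. A minimizer needs only a few of them at a time. The iteration, however, switches them on as it passes and leaves them on, and a slower schedule collects more of them. Near one further value $\lambda^*$ they must all be switched off, which takes many steps. A preassigned schedule cannot know where $\lambda^*$ is.

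### 4.1 Cells

A *cell* is a problem in at most 15 variables, one of which feels a prescribed cost slope $p(\lambda)$. Its data are numbers $r,\gamma>0$ with
$$
\alpha\gamma\le10^{-11}r^2, \tag{7}
$$
and a *profile* $p:\mathbb R\to\mathbb R$. The profile is $\gamma$-Lipschitz, vanishes outside $(1,2)$, and is piecewise affine with a set $Z$ of at most six breakpoints. We have not tried to optimize the constants.

Define
$$
\psi_0(\lambda)=50\gamma\lambda-\gamma\sum_{z\in Z}|\lambda-z|,\qquad\psi_1=\psi_0+p.
$$
Both functions are concave, since the jumps of $p'$ are at most $2\gamma$. Write
$$
\psi_0(\lambda)=\min_{i\in I_0}(a_i+\lambda w_i),\qquad\psi_1(\lambda)=\min_{i\in I_1}(a_i+\lambda w_i).
$$
Here $I_0$ and $I_1$ are disjoint, and each has one index for every interval into which $Z$ divides $\mathbb R$. Take these intervals closed on the right, and let $i_0(\lambda)$, $i_1(\lambda)$ be the indices of the interval containing $\lambda$. Then
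$$
43\gamma\le w_i\le57\gamma,\qquad|a_i|\le21\gamma,\qquad43\gamma\le\psi_0,\psi_1\le107\gamma\ \text{ on }[1,2]. \tag{8}
$$
Indeed, after $50\gamma\lambda$ is subtracted, the slopes and the values on $[1,2]$ are at most $7\gamma$ in absolute value. Each affine piece touches its graph at a point of $[1,2]$, which gives the bound on $a_i$.

The variable of the cell is $u=(rx,\rho\theta)$, with $x\in\mathbb R$ and $\theta\in\mathbb R^{I_0\cup I_1}$. Put
$$
S_0=\sum_{i\in I_0\cup I_1}\theta_i-1,\qquad S_1=\sum_{i\in I_1}\theta_i-x.
$$

For a cell of type (L), set $\beta=10^{-5}/\gamma$ and $\rho^2=4.4\cdot10^6\alpha\gamma$, and define
$$
f(u)=\langle a,\theta\rangle+\frac{S_0^2+S_1^2}{2\beta},\qquad g(u)=\sum_iw_i|\theta_i|.
$$
Since $\rho\le r$, the Lipschitz constant of $\nabla f$ is at most $22/(\beta\rho^2)=1/(2\alpha)$. Lemma 5 will bring these problems into the exact form required in setting (L).

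For a cell of type (P), set $\beta=0$ and $\rho^2=4.4\cdot10^6\alpha\gamma/N$. Let $f(u)=\langle a,\theta\rangle$. Let $g(u)=\langle w,\theta\rangle$ if $\theta\ge0$ and $S_0=S_1=0$, and $g(u)=+\infty$ otherwise.

**Lemma 3.** *A cell of either type has the following properties.*

1. *For $\lambda\in[1,2]$ there are minimizers $\hat u(\lambda)$ such that $u_0=\hat u(2)$ has $x=0$ and*
$$
\|\hat u(\lambda)-u_0\|^2\le r^2\,\mathbf 1_{\{p(\lambda)<0\}}+10^7\alpha\gamma.
$$
*Moreover $g\ge0$, and every minimizer of $F_1$ has $g\le214\gamma$.*

2. *For $\xi\in[0.1,0.9]$, let $v(\lambda,\xi)$ be the point with $x=\xi$ whose only nonzero $\theta$-coordinates are*
$$
\theta_{i_1(\lambda)}=\xi-\beta p(\lambda),\qquad\theta_{i_0(\lambda)}=1-\beta\psi_0(\lambda)-\xi+\beta p(\lambda).
$$
*For $\lambda\in[1,2]$, and for all $\lambda>0$ in type (P), every $u=(rx,\rho\theta)$ satisfies*
$$
F_\lambda(u)\ge F_\lambda(v(\lambda,\xi))+p(\lambda)(x-\xi). \tag{9}
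$$

*Proof.* Let $q_0\le\psi_0(\lambda)$ and $q_0+q_1\le\psi_1(\lambda)$. In type (L), assume also that $q_0\ge0$ and $q_0+q_1\ge0$.

On the domain of $g$, the term $a_i\theta_i+\lambda w_i|\theta_i|$ is at least $q_0\theta_i$ for $i\in I_0$, and at least $(q_0+q_1)\theta_i$ for $i\in I_1$. For $\theta_i\ge0$ this is the assumption on $q_0$ and $q_1$. For $\theta_i<0$, which occurs only in type (L), the term is non-negative by (8). These lower bounds add up to $q_0(1+S_0)+q_1(x+S_1)$. Completing squares in type (L), and using $S_0=S_1=0$ in type (P), gives
$$
F_\lambda(u)\ge q_0+q_1x-\frac\beta2(q_0^2+q_1^2). \tag{10}
$$
Equality holds if all the termwise bounds are tight, $S_0=-\beta q_0$ and $S_1=-\beta q_1$.

1) Take $q_0=\min\{\psi_0(\lambda),\psi_1(\lambda)\}$ and $q_1=0$. Equality holds at a point with a single nonzero coordinate $\theta_i=1-\beta q_0$. If $p(\lambda)\ge0$, take $i=i_0(\lambda)$ and $x=0$. Otherwise take $i=i_1(\lambda)$ and $x=1-\beta q_0$. This point is a minimizer, and the distance bound follows from $2\rho^2\le10^7\alpha\gamma$. Finally, $V\le107\gamma$ on $[1,2]$, and $F_1\ge g/2$ by (8).

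2) Take $q_0=\psi_0(\lambda)$ and $q_1=p(\lambda)$. The two displayed coordinates are positive, so equality holds in (10) at $v(\lambda,\xi)$. ∎

Now run (1) on a cell, starting from $u_0$, and write $u_n=(rx_n,\rho\theta^n)$. Define
$$
\sigma_k=\frac{\alpha p(\lambda_k)}{r^2},\qquad\Sigma_n^+=\sum_{k\le n}\max\{\sigma_k,0\},\qquad\Sigma_n^-=\sum_{k\le n}\max\{-\sigma_k,0\}.
$$
The sum $\Sigma_n^-$ measures how much $x$ has been pushed up, and $\Sigma_n^+$ how much it has been pushed down.

**Lemma 4.** *For every admissible schedule and every $n\le N$:*

1. *If $\Sigma_n^++\Sigma_n^-\le1/120$, then $G_\lambda(u_n)\ge0.4\,|p(\lambda)|$ wherever $p(\lambda)<0$.*
2. *If $\Sigma_n^+\le1/120$ and $\Sigma_n^-\ge3$, then $x_n\ge0.4$, and $G_\lambda(u_n)\ge0.3\,p(\lambda)$ wherever $p(\lambda)>0$.*

*Proof.* We first show that
$$
|x_k|\le5,\qquad\text{and}\qquad x_k<0.7\ \Longrightarrow\ x_{k-1}\le1. \tag{11}
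$$
In type (P) this is clear, since $\theta^k$ lies in the unit simplex and $x_k\in[0,1]$.

In type (L), the schedule is non-increasing and $g\ge0$, so (2) gives $F_{\lambda_k}(u_k)\le F_2(u_0)\le107\gamma$. By (8), $F_\lambda\ge22\gamma\|\theta\|_1+S_1^2/(2\beta)$. Hence all iterates have $\|\theta^k\|_1\le4.9$ and $|S_1|\le0.05$, so $|x_k|\le5$. Furthermore,
$$
|x_k-x_{k-1}|=\frac{\alpha\,|S_1(u_{k-1})|}{\beta r^2}\le0.05.
$$
This proves (11).

Next we show that, for $\xi\in[0.1,0.9]$ and $0\le m\le n$,
$$
(x_n-\xi)^2\le(x_m-\xi)^2+2\sum_{k=m+1}^n\sigma_k(\xi-x_k)+0.05. \tag{12}
$$
Write $v(\lambda_k,\xi)=(r\xi,\rho\vartheta^k)$. Apply (2) with this point, use (9), divide by $r^2$ and sum. This gives (12) with $0.05$ replaced by $(\rho/r)^2Y$, where
$$
Y=\sum_{k=m+1}^n\big(\|\theta^{k-1}-\vartheta^k\|^2-\|\theta^k-\vartheta^k\|^2\big).
$$
In type (P), $Y\le2N$. In type (L), all distances $\|\theta^k-\vartheta^l\|$ are at most $6$, so regrouping the terms gives
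$$
Y\le36+12\sum_k\|\vartheta^{k+1}-\vartheta^k\|.
$$
Along a monotone schedule, the pair $(i_0,i_1)$ changes at most six times, and each change contributes at most $2$ to the last sum. Between changes, $\vartheta$ is $59\beta\gamma$-Lipschitz in $\lambda$, which contributes less than $1$ in total. Thus $Y\le192$. In both types, (7) gives $(\rho/r)^2Y\le0.05$, proving (12).

By (11), $|\xi-x_k|\le6$. So any set of terms with $\sum|\sigma_k|\le1/120$ contributes at most $0.1$ to the right side of (12).

1) With $\xi=0.1$ and $m=0$, we get $(x_n-0.1)^2\le0.16$, so $x_n\le0.5$. Now use (9) with $\xi=0.9$.

2) Take $\xi=0.9$. If $x_k<0.7$ for all $k\le n$, then (12) with $m=0$ gives $0\le0.81+0.1-1.2+0.05$, which is false. Let $m\le n$ be the last index with $x_m\ge0.7$. If $m<n$, then $x_m\le1$ by (11), and the terms of (12) with $\sigma_k<0$ are negative. Hence
$$
(x_n-0.9)^2\le0.04+0.1+0.05<0.25.
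$$
Whether $m<n$ or $m=n$, we have $x_n\ge0.4$. Now use (9) with $\xi=0.1$. ∎

We combine cells of one type by adding their cost functions in separate variables. Iteration (1) then acts on each cell separately, and $G_\lambda$ is the sum of the non-negative gaps of the cells.

From now on, $R'=R/3$ and $0<\Delta'\le10^{-12}\Delta$, so that $\alpha\Delta'\le10^{-11}R'^2$. Call a finite sum of cells an *assembly* if
$$
\sum_{\text{cells}}\gamma\le2\Delta',\qquad\sum_{\text{cells with }p(\lambda)<0}r^2\le3R'^2\quad\text{for every }\lambda. \tag{13}
$$
By Lemma 3, an assembly has $\|\hat u(\lambda)-u_0\|\le2R/3$, and every minimizer of $F_1$ has $g\le428\Delta'<\Delta/2$. It is therefore an instance of Problem 1. An assembly of type (P) already belongs to setting (P).

**Lemma 5.** *Given an assembly of type (L) and $\eta>0$, there is an instance of Problem 1 in setting (L) with the following property. For every schedule in $[1,2]^N$, every $n\le N$ and every $\lambda\in[1,2]$, its values of $G_\lambda(u_n)$ and $\|u_n-u_0\|$ are within $\eta$ of those of the assembly.*

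*Proof.* First replace $f$ by $f_\zeta=f+\frac\zeta2\|u-u_0\|^2$, where $0<\zeta\le1/(2\alpha)$. The minimizers become unique. They are no farther from $u_0$ than the old minimizers $\hat u(\lambda)$, so $u_0$ is still the minimizer for $\lambda=2$. As $\zeta\to0$, the cluster points of the new minimizers for $\lambda=1$ minimize the old $F_1$. Hence the new minimizer has $g<\Delta/2$ for small $\zeta$.

The function $V$ changes by at most $\zeta R^2/2$, and the iterates depend continuously on $\zeta$ and on the schedule. By compactness of $[1,2]^N$, we can fix $\zeta$ so that the quantities in the statement change by less than $\eta/2$.

Next write $g(u)=\sum_iW_i|u^{(i)}|$, with $W_i\ge0$. Replace each $W_i$ by a nearby number $(m_i/m_0)^{1/2}$, with integers $m_0,m_i\ge2$, and start at the new minimizer for $\lambda=2$. By strong convexity, the minimizers depend continuously on the weights, uniformly in $\lambda$. For close enough weights, the bounds $R$ and $\Delta$ still hold, and the quantities change by less than another $\eta/2$.

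Finally, let $U$ be the linear isometry that replaces the coordinate $u^{(i)}$ by $m_i$ copies of $u^{(i)}/\sqrt{m_i}$. Put
$$
\tilde f(y)=f_\zeta(U^\top y)+\frac1{2\alpha}\|y-UU^\top y\|^2,\qquad\tilde g(y)=m_0^{-1/2}\|y\|_1.
$$
Then $\tilde f\circ U=f_\zeta$, and $\tilde g\circ U$ is the reweighted penalty. The averaging projection $UU^\top$ increases neither $\tilde f$ nor $\tilde g$, so $U$ maps minimizers to minimizers. The gradient step and soft thresholding both commute with $U$, so it also maps iterates to iterates.

The Hessian of $\tilde f$ is positive definite, with largest eigenvalue $1/\alpha$. Up to an additive constant, $\tilde f$ therefore has the form required in (L). ∎

### 4.2 Lower bounds

We write $t_{z,s}(\lambda)=\max\{s-|\lambda-z|,0\}$ for the tent with center $z$ and half-width $s$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds in each of the settings (P) and (L). Let $\Lambda=[1,2]$, $\Delta\le R^2/\alpha$, $0<\varepsilon\le c\Delta$ and*
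$$
N\le c\,\frac{R^2}{\alpha\varepsilon}\Big(\frac\Delta\varepsilon\Big)^2.
$$
*For every admissible schedule of length $N$, some instance of Problem 1 has $E_N>\varepsilon$. For every probability distribution on such schedules, some instance has $E_N>\varepsilon$ with probability at least $9/10$.*

*Proof.* Choose $\Delta'\in(10^{-12}\Delta/16,\ 10^{-12}\Delta]$ so that $K=\Delta'/\varepsilon$ equals $16^{j_1+1}$ for an integer $j_1$. Put $j_0=20$ and $T=R'^2/(\alpha\varepsilon)$. For small $c$ we have $j_1\ge j_0$.

*Step 1: the instances.* We build one assembly for each $\lambda^*\in[5/4,7/4]$. For each *level* $j\in\{j_0,\dots,j_1\}$, set
$$
B_j=8^{-j}K,\qquad s_j=\frac{7\cdot4^j}K,\qquad r_j^2=2^{-j}R'^2,\qquad\gamma_j=\frac{2^{-j}\Delta'}{B_j}.
$$
Partition $[1,2]$ into $B_j$ intervals of equal length, called *blocks*. Attach to a block with midpoint $z$ the cell with data $r_j$, $\gamma_j$ and
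$$
p=\gamma_j\big(t_{\lambda^*,s_j}-t_{z,1/B_j}\big).
$$
No cell is attached to the first block, the last block, or the blocks with $|z-\lambda^*|<2/B_j$. Thus at most six blocks of each level have no cell. Since $s_j\le1/B_j\le1/4$, the two tents do not overlap and are supported in $[1,2]$. So $p$ is a profile.

Add a last level $j_1+1$ consisting of one cell, with
$$
r=R',\qquad\gamma=\Delta',\qquad p=-\Delta'\,t_{\lambda^*,s_{j_1+1}},\qquad s_{j_1+1}=3/K.
$$
All cells satisfy (7). At any $\lambda$, at most two cells of each level have $p(\lambda)<0$, and summing the geometric series gives (13).

*Step 2: a sufficient condition for a large gap.* Fix a schedule. For $j\le j_1$, call a block of level $j$ *full* at time $n$ if it contains at least $6B_j^2T/K$ of the terms $\lambda_1,\dots,\lambda_n$. Call level $j$ *loaded* if at least $2^{-j}B_j$ of its blocks are full. Level $j_1+1$ is loaded at all times by convention. These notions do not depend on $\lambda^*$. Define
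$$
\nu_j(n)=\#\{k\le n:|\lambda_k-\lambda^*|<s_j\},\qquad
\ell_j=\frac{KT}{840\cdot32^j}\quad(j\le j_1),\qquad\ell_{j_1+1}=\frac T{360}.
$$
We claim that
$$
\text{level }j\text{ is loaded at time }n\ \text{ and }\ \nu_j(n)\le\ell_j\quad\Longrightarrow\quad G_{\lambda^*}(u_n)\ge1.05\,\varepsilon. \tag{14}
$$

For $j=j_1+1$ we have $|\sigma_k|\le3/T$, so $\Sigma_n^++\Sigma_n^-\le1/120$. As $p(\lambda^*)=-3\varepsilon$, Lemma 4(1) gives a gap of at least $1.2\,\varepsilon$.

For $j\le j_1$ we have $\alpha\gamma_j/r_j^2=K/(B_jT)$. The cell of a full block therefore satisfies
$$
\Sigma_n^-\ge\frac{6B_j^2T}K\cdot\frac K{B_jT}\cdot\frac1{2B_j}=3,\qquad\Sigma_n^+\le\ell_j\cdot\frac K{B_jT}\cdot s_j=\frac1{120}.
$$
Since $2^{-j}B_j\ge16$, at least $2^{-j}B_j/2$ full blocks have a cell. By Lemma 4(2), their gaps at $\lambda^*$ add up to at least
$$
\frac{2^{-j}B_j}2\cdot0.3\,\gamma_js_j=1.05\,\varepsilon.
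$$
This proves (14).

Put $n_{j_0}=N$. For $j>j_0$, let $n_j$ be the last time in $\{0,\dots,N\}$ at which level $j-1$ is not loaded. Call $\lambda^*$ *good* if $\nu_j(n_j)\le\ell_j$ for all $j\in\{j_0,\dots,j_1+1\}$.

Suppose that $\lambda^*$ is good. At any time $n$, the smallest loaded level $j$ satisfies $n\le n_j$, so (14) applies. Every iterate thus has a gap of at least $1.05\,\varepsilon$ at $\lambda^*$, and $E_N\ge1.05\,\varepsilon$.

*Step 3: most values of $\lambda^*$ are good.* Let $j>j_0$. At time $n_j$, fewer than $2^{1-j}B_{j-1}$ blocks of level $j-1$ are full. Since $s_j\le1/B_{j-1}$, the points within distance $s_j$ of these blocks form a set of measure at most $6\cdot2^{-j}$.

For all other $\lambda^*$, the count $\nu_j(n_j)$ involves only terms lying in blocks of level $j-1$ that are not full. There are at most $6B_{j-1}^3T/K$ such terms, and each is counted for a set of $\lambda^*$ of measure at most $2s_j$. By Markov's inequality, the remaining $\lambda^*$ with $\nu_j(n_j)>\ell_j$ have measure at most
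$$
\frac{12\,s_jB_{j-1}^3T}{K\ell_j}\le4\cdot10^7\cdot4^{-j}.
$$
Indeed, the left side equals $12\cdot512\cdot5880\cdot4^{-j}$ for $j\le j_1$, and $207360\cdot32^{-j_1}$ for $j=j_1+1$. Summed over $j>20$, all these exceptional sets have measure less than $1/40$.

For $j=j_0$, Markov's inequality bounds the exceptional measure by
$$
\frac{2s_{j_0}N}{\ell_{j_0}}=11760\cdot128^{20}\,\frac N{K^2T}.
$$
The product $K^2T$ is at least an absolute constant times $R^2\Delta^2/(\alpha\varepsilon^3)$. This measure is therefore at most $1/40$ when $c$ is small enough.

Hence, for every admissible schedule, at least nine tenths of the interval $[5/4,7/4]$ is good. For a random schedule, Fubini's theorem gives one $\lambda^*$ that is good with probability at least $9/10$. This proves the theorem in setting (P). In setting (L), apply Lemma 5 with $\eta=\varepsilon/100$ to the chosen assembly. ∎

The next result shows that Theorem 2 is optimal even among schedules chosen with full knowledge of the problem.

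**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds in each of the settings (P) and (L). Let $\Lambda=[1,2]$, $\Delta\le R^2/\alpha$, $0<\varepsilon\le c\Delta$ and*
$$
N\le c\,\frac{R^2}{\alpha\varepsilon}\Big(\frac\Delta\varepsilon\Big)^{1/2}.
$$
*Then there is one instance of Problem 1 on which every admissible schedule of length $N$ has $E_N>\varepsilon$.*

*Proof.* Let $\Delta'=10^{-12}\Delta$ and $B=\lfloor(\Delta'/(6\varepsilon))^{1/2}\rfloor$, which is at least $1$ for small $c$. Partition $[1,2]$ into $B$ equal blocks. To the block with midpoint $z$, attach the cell with
$$
r=R',\qquad\gamma=\Delta'/B,\qquad p=-\gamma\,t_{z,1/(2B)}. \tag{15}
$$
These cells form an assembly, and $p(z)=-\Delta'/(2B^2)\le-3\varepsilon$.

For any schedule, some block contains at most $N/B$ of its terms. The corresponding cell has
$$
\Sigma_N^++\Sigma_N^-\le\frac{\alpha N\Delta'}{2B^3R'^2},
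$$
which is at most $1/120$ for small $c$. By Lemma 4(1), every iterate has a gap of at least $1.2\,\varepsilon$ at the midpoint of this block. In setting (L), finish with Lemma 5. ∎

**Remark 3.** The drift bound (6) is also sharp. Fix $\alpha,R,\Delta$, let $N$ be large, and run the uniform schedule on the assembly (15) with
$$
B=\Big\lfloor\Big(\frac{\alpha N\Delta'}{48R'^2}\Big)^{1/3}\Big\rfloor.
$$
The middle half of each block contains at least $N/(4B)$ terms. Every cell therefore has $\Sigma_N^+=0$ and $\Sigma_N^-\ge\alpha N\Delta'/(16B^3R'^2)\ge3$. Lemma 4(2) gives $\|u_N-u_0\|\ge0.4R'\sqrt B$. This is of order $R(\alpha N\Delta/R^2)^{1/6}$, as in (6). By Lemma 5, the same drift occurs on a Lasso problem whose minimizers are unique and all lie within distance $R$ of $u_0$.

## 5 Conclusions

For $\Lambda=[1,2]$ and $\Delta\le R^2/\alpha$, the worst-case error of fixed-point continuation on Problem 1 is of order $N^{-1/3}$ for the best preassigned schedule, and $N^{-2/3}$ for the best schedule adapted to the problem. Neither matches the $O(1/N)$ rate for one minimizer. The uniform schedule is already optimal among preassigned ones up to a constant factor, so geometric, non-monotone or random schedules cannot improve the exponent. The stopping test of Theorem 2 does improve it.

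These lower bounds concern iteration (1) and do not cover inertial variants. The examples depend on the target accuracy, their dimension grows with it, and their constants are very small. They are therefore consistent with the good behaviour observed in [2]. We have not determined the exponents in fixed dimension, or for the Lasso with non-monotone schedules.
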